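# A Zero–One Law for Structured Polynomial Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit whose mean reward is a degree-$p$ polynomial on the unit ball of $\mathbb R^d$ can be solved to accuracy $\varepsilon$ with $O(d^{p+1}/\varepsilon^2)$ noisy samples by treating it as a linear model. Huang et al. (2021) saved a factor of $d$ for low-rank quadratics and orthogonal tensors, and left general algebraic families open. We prove that every algebraic structure that does not refer to coordinates saves exactly this factor. If a family of degree-$p$ forms is closed under linear changes of variables and satisfies even one nontrivial polynomial equation, then $\tilde O(d^p/\varepsilon^2)$ adaptive samples suffice to estimate the reward uniformly, and hence to optimize it. This rate is optimal. For a semialgebraic family that satisfies no equation, uniform estimation needs $\Omega(d^{p+1}/\varepsilon^2)$ samples. The upper bound assumes no orthogonality, eigengap or conditioning, and the estimator runs in polynomial time. It covers non-orthogonal tensors and deep polynomial networks with a single narrow layer, including models with $\Theta(d^{p-1})$ parameters that depend on all $d$ directions. Under quadratic growth it gives the optimal regret $\tilde O(\sqrt{d^pT})$.

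## 1 Introduction

Polynomials are the first test case for bandit optimization beyond linear and concave rewards. A polynomial of degree $p$ is a linear function of about $d^p$ monomials, so linear methods apply. However, those methods ignore any structure the reward has.

Huang, Huang, Kakade, Lee, Lei, Wang and Yang [HHK+21] showed that structure helps, in two different ways. Without noise, they identify a reward in any admissible algebraic variety from a number of samples proportional to the dimension of the variety. With noise, they use adaptive power iterations to improve the dimension dependence from $d^{p+1}$ to $d^p$. The second result is much less general than the first: for $p\ge3$ it needs an orthogonally decomposable tensor. They single out general noisy polynomials as an open problem, and identify the stability of varieties under noise as the obstacle. This leads to our question:

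> *Which algebraic structures make a noisy polynomial bandit easier, and by how much?*

**Contributions:** We answer the question for all structures that are invariant under linear changes of variables.

1. We estimate any polynomial of *strength* at most $r$ uniformly from $\mathrm{poly}(r)\,\tilde O(D+\sigma^2d^p/\varepsilon^2)$ samples. Here $\sigma$ is the noise level and $D\le d^{p-1}$ measures the intrinsic dimension of the class. Strength at most $r$ means only that the top-degree part is a sum of $r$ products of lower-degree forms, which may be arbitrary.

2. We deduce a zero–one law. For a nontrivial coordinate-free class, the exponent of $d$ in the cost of uniform estimation is $p$ if the class satisfies some equation, and $p+1$ otherwise. In the first case the exponent for optimization is also $p$, and adaptivity is necessary to reach it.

3. We prove a stability theorem. An explicit rational formula recovers a tensor of low partition rank from a bounded number of random slices. It amplifies errors by a factor that depends on neither the dimension nor the conditioning of the tensor.

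### 1.1 Related Work

**Non-concave Bandits.** The closest work is [HHK+21]. Lattimore and Hao [LH21] found the same gain from adaptivity for phase retrieval. Later work treats rewards with one relevant direction [RHJR24, RH26] and adversarial quadratic rewards [BOS26]. For general structured polynomials of degree $p\geq3$, we know of no earlier bound below $d^{p+1}/\varepsilon^2$.

**Learning Polynomials.** Low-rank polynomials are learned from random examples in [CM20, Kız25], and input-convex polynomial networks from queries in [TCDF26]. Van Doornmalen et al. [DMVV26] determine the cost of uniform estimation for low-degree and sparse polynomials on the Boolean cube. Like theirs, our lower bound for estimation uses a Gaussian prior.

**Strength and Partition Rank.** We use these notions as in Ananyan and Hochster [AH20] and Naslund [Nas20]. Bik, Draisma and Eggermont [BDE19] proved that every proper coordinate-free class has bounded strength. Their proof, following Draisma [Dra19], differentiates an equation of the class and solves for the top-order term. They also observe that derivatives have bounded strength once the linear factors are removed. Our algorithm is built on noise-stable versions of these two ideas. Briët and Castro-Silva [BC22] study exact ranks under random coordinate restrictions.

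**Power Method and Skeleton Decomposition.** Our matrix subroutine is a noisy power method in the spirit of [HP14, HHK+21]. The reconstruction formula plays the role that the skeleton decomposition [GTZ97] plays for matrices. Its analysis uses a lemma of Kelley and Meka [KM22], which extends an inequality of Kane.

## 2 Preliminaries

### 2.1 Setup: Coordinate-free Polynomial Bandit

Fix $p\ge2$. The action set is the Euclidean unit ball $\mathcal A\subset\mathbb R^d$. Each action $a$ has a $\sigma$-sub-Gaussian reward distribution with mean $f(a)$, and each play returns an independent draw. The unknown $f$ is a polynomial of degree at most $p$ with $\|f\|_\infty:=\max_{\mathcal A}|f|\le1$. Write $f^*=\max_{\mathcal A}f$. We consider three goals.

- *Uniform estimation:* output $\hat f$ with $\|\hat f-f\|_\infty\le\varepsilon$, with probability $0.9$.
- *Optimization:* output $\hat a$ with $f^*-f(\hat a)\le\varepsilon$, with probability $0.9$.
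- *Regret:* minimize the expectation of $\mathfrak R(T)=\sum_{t\le T}(f^*-f(a_t))$.

A maximizer of an $\varepsilon$-accurate estimate is $2\varepsilon$-optimal. Lower bounds refer to Gaussian noise. Constants may depend on $p$, and $\tilde O$ also hides powers of logarithms with exponents depending on $p$.

**Definition 2.1 (Strength).** A *form* is a homogeneous polynomial. The strength of a form $f$ is the least $r$ such that $f=\sum_{\ell\le r}g_\ell h_\ell$ with forms $g_\ell,h_\ell$ of positive degree.

**Definition 2.2 (Coordinate-free class).** A coordinate-free class is a sequence $(\mathcal F_d)_{d\ge1}$, where $\mathcal F_d$ is a semialgebraic set of degree-$p$ forms on $\mathbb R^d$, such that $f\circ L\in\mathcal F_m$ whenever $f\in\mathcal F_d$ and $L:\mathbb R^m\to\mathbb R^d$ is linear. It is *proper* if $\dim\mathcal F_m<\binom{m+p-1}{p}$ for at least one $m$. Equivalently, some nonzero polynomial in the coefficients vanishes on some $\mathcal F_m$.

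Forms of bounded rank, border rank or strength are examples. So are the functions computed by a fixed fully connected architecture with monomial activations and no biases.

**Tensors.** An order-$q$ tensor $X$ is a multilinear form on $(\mathbb R^d)^q$. Its Frobenius norm is $\|X\|_F$, and its injective norm $\|X\|$ is the maximum of $|X|$ over unit vectors. For $S\subseteq[q]$, the *slice* $X(g_S,\cdot)$ is obtained by fixing each mode $s\in S$ at a vector $g_s$. We write $|x|$ for Euclidean length, $s_k(M)$ for the $k$-th largest singular value, and $\Pi_U$ for orthogonal projection onto $U$.

The *partition rank* of $X$ is the least number of terms in a decomposition $X=\sum_\ell A_\ell\otimes A'_\ell$, where each term splits the modes into two nonempty sets. The split may vary with $\ell$. We call $X$ *$(r,\varepsilon)$-structured* if it is within Frobenius distance $\varepsilon$ of a tensor of partition rank at most $r$. For $q=1$ this means $|X|\le\varepsilon$.

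A *$\sigma$-oracle* for $X$ returns $X(x_1,\dots,x_q)$ plus centered $\sigma$-sub-Gaussian noise, for vectors in the unit ball. Longer vectors can be queried by rescaling, which multiplies the noise level by their lengths.

### 2.2 Warm-up: What Existing Methods Give

Let $\sigma=1$. The eluder dimension bound [RV13] gives $\tilde O(d^pD/\varepsilon^2)$ samples for optimization over a class with $D$ parameters. For bounded strength this is $\tilde O(d^{2p-1}/\varepsilon^2)$.

It is better to ignore the structure, estimate every coefficient, and take a union bound over a net of actions. This costs $O(d^{p+1}/\varepsilon^2)$ samples (Appendix A). We call this baseline *linearization*.

## 3 Main results

| Reward class | Linearization | Our upper bound | Lower bound |
|---|---|---|---|
| Proper coordinate-free | $d^{p+1}$ | $d^p$ | $d^p$ |
| Strength at most $r\le d/p$ | $d^{p+1}$ | $\mathrm{poly}(r)\,d^p$ | $r\,d^p$ |
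| Coordinate-free, not proper | $d^{p+1}$ | no gain | $d^{p+1}$ |

*Table 1: Samples for uniform estimation at small $\varepsilon$, in units of $\varepsilon^{-2}$ and up to logarithms. The first row also holds for optimization.*

### 3.1 Stochastic Rewards of Bounded Strength

**Theorem 3.1 (Sample complexity).** There is $C=C(p)$ with the following property. Suppose the degree-$p$ part of $f$ has strength at most $r\ge1$, and let $\varepsilon\in(0,1/2)$.

(a) Uniform estimation is possible with
$$r^{C}\cdot\tilde O\!\left(d^{p-1}+\frac{\sigma^2d^p}{\varepsilon^2}\right)$$
samples. The estimate is a polynomial of degree at most $p$. For fixed $p$ and $r$, the number of arithmetic operations is polynomial in $d$, $\sigma$ and $1/\varepsilon$.

(b) Suppose also that $f$ lies in a known class whose $\eta$-covering numbers in $\|\cdot\|_\infty$ are at most $(d/\eta)^{D}$ for all $\eta<1/2$, where $D\ge d$. Then $d^{p-1}$ can be replaced by $D$, with no guarantee on running time.

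**Example 3.2.** The top-degree parts of the following rewards have strength at most $k$.

- Polynomials of $k$ linear forms. These include two-layer networks with $k$ neurons and arbitrary weights.
- Layered networks whose activations are polynomials of degree at least two, provided that *one* hidden layer has at most $k$ units. Here $p$ is the product of the activation degrees of the layers. The degree-$p$ part is a form of degree at least two in the leading forms of the $k$ pre-activations. A simple case is $\sum_{\ell\le k}\pm(a^\top M_\ell a)^2$ with full-rank matrices $M_\ell$.
- Multilinear forms given by a tensor train with one bond of dimension at most $k$.

**Remark 3.3 (Intrinsic and extrinsic dimension).** Part (b) joins the two regimes of [HHK+21]. The intrinsic dimension is paid once, as in their noiseless theorem, and the extrinsic dimension $d^p$ multiplies only the noise.

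Maximizing $\hat f$ takes no further samples. That step cannot be efficient in general: $a_1g(a_2,\dots,a_d)$ has strength one, and maximizing a cubic form $g$ is NP-hard [HL13].

### 3.2 All Coordinate-free Classes

In this subsection $\sigma=1$, $d$ exceeds a constant depending on $p$, and constants may depend on the class. We assume that some member of the class takes a positive value. Otherwise $a=0$ is always optimal.

**Theorem 3.4 (Zero–one law).** Let $(\mathcal F_d)$ be a coordinate-free class.

(a) If it is proper, then uniform estimation and optimization both have sample complexity $\tilde\Theta(d^p/\varepsilon^2)$ for every $\varepsilon\le1/4$. Non-adaptive algorithms need $\Theta(d^{p+1}/\varepsilon^2)$ samples for either task.

(b) If it is not proper, then uniform estimation has sample complexity $\Theta(d^{p+1}/\varepsilon^2)$ for all $\varepsilon\le\varepsilon_0(\mathcal F_d)$, with or without adaptivity.

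**Corollary 3.5 (Regret bound).** Every proper coordinate-free class admits expected regret $\tilde O(d^{p/3}T^{2/3})$. Suppose in addition that, for known $0<\mu\le B\le1$,
$$\|f\|_\infty\le B\qquad\text{and}\qquad f^*-f(a)\ge\mu\,\mathrm{dist}(a,\arg\max f)^2\quad\text{for all }a\in\mathcal A.$$
Then expected regret $\tilde O(\sqrt{\kappa d^pT})$ is attainable, where $\kappa=B/\mu$. Conversely, instances with $\kappa=4$ force regret $\Omega(\min\{T,\sqrt{d^pT}\})$ in every such class.

Both statements are proved in Appendix E.

### 3.3 Algorithm and Proof of Theorem 3.1

**Convention.** Let $\delta\in(0,1/2]$, and let $B$ be a known bound on the injective norms of the tensors being queried. The letter $K$ denotes a quantity known to the learner, which may change from line to line and satisfies
$$1\le K\le\big(r\log(3+d+B/\varepsilon)/\delta\big)^{C(p)}.$$
For independent standard Gaussian vectors, $\mathbb E\|Y(g_S,\cdot)\|_F^2=\|Y\|_F^2$ and $\mathbb E|\Pi_Ug|^2=\dim U$. Since $K$ may be polynomial in $1/\delta$, Markov's inequality controls $K$ such quantities at once, up to a factor $K$. We use this without further comment. In particular, all Gaussian vectors drawn have length at most $K\sqrt d$; otherwise the algorithm stops and fails.

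We begin with the cost of estimating an unstructured tensor.

**Lemma 3.6 (Direct estimation).** Given a $\sigma$-oracle for an order-$k$ tensor $X$, one can find $\hat X$ with $\|\hat X-X\|\le4\varepsilon$, with probability $1-\delta$, using $K(d^k+\sigma^2d^{k+1}/\varepsilon^2)$ queries. The term $d^k$ can be replaced by $D\ge d$ if a known list of at most $e^{D}$ tensors contains one within Frobenius distance $\varepsilon$ of $X$.

A slice of an order-$q$ tensor along a *unit* vector therefore fits within a budget of $\sigma^2d^q/\varepsilon^2$. But a random unit vector shrinks the signal by $\sqrt d$. A *Gaussian* vector preserves the signal and multiplies the noise variance by $d$, so we can afford its slice only when that slice is again structured. The next two lemmas show that Gaussian slices determine $X$, and that they can be made structured.

**Definition 3.7 (Frame).** Let $q\ge2$, $m\ge1$ and $N=m^{q-1}$. A frame $G$ consists of vectors $g_{s,1},\dots,g_{s,m}$ for each mode $s<q$, and $g_{q,1},\dots,g_{q,N}$ for mode $q$. It is *Gaussian* if these are independent standard Gaussians. Define the $N\times N$ matrix
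$$X[G]_{ij}=X(g_{1,i_1},\dots,g_{q-1,i_{q-1}},g_{q,j}),\qquad i\in[m]^{q-1},\ j\in[N].$$
A *frame slice* fixes a nonempty set of modes, possibly all of them, at frame vectors. There are at most $2^qN^2$ frame slices.

Consider a term $A\otimes A'$, with $A$ the factor that does not contain mode $q$. If $A$ has $k\ge1$ modes, then the columns of $(A\otimes A')[G]$ lie in a space of dimension $m^{q-1-k}\le m^{q-2}$. Hence
$$\text{if $X$ has partition rank less than $m$, then $X[G]$ is singular for every }G.\tag{1}$$

**Lemma 3.8 (Stable reconstruction).** For each $\lambda>0$, an explicit formula turns estimates of the frame slices into a tensor $\hat X$ of partition rank at most $2^qN^2$. Fix any $X$ of order $q\ge2$. With probability $1-\delta$, a Gaussian frame has the following property, with $K=(N/\delta)^{C(q)}$. If $s_N(X[G])\le\lambda/2$, then:

(i) whenever every slice is estimated within $\lambda/(2^qN^2)$ in injective norm, $\|\hat X-X\|\le K\lambda$;

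(ii) when the exact slices are used, $\|\hat X-X\|_F\le K\lambda$.

Slicing the last mode preserves partition rank, except for terms $A\otimes w$ in which $w$ is a vector in that mode. Such a term leaves behind a multiple of the arbitrary tensor $A$. The next lemma removes these linear factors.

**Lemma 3.9 (Removing linear factors).** Let $X$ be $(r,\varepsilon)$-structured of order $q\ge2$, with a $\sigma$-oracle. With $K(d+\sigma^2d^q/\varepsilon^2)$ queries, one can find a subspace $U$ of dimension at most $K$ with the following property. With probability $1-\delta$ over $U$ and an independent standard Gaussian $g$, the slice $X(\cdot,\Pi_{U^\perp}g)$ is $((2r)^{C(q)},K\varepsilon)$-structured.

> **Algorithm 1: $\mathrm{Learn}(X,g_S)$.**
>
> **Input:** An oracle for an $(r,\varepsilon)$-structured tensor $X$ of order $q$, a possibly empty set $S\subseteq[q]$, and independent standard Gaussians $g_s$ for $s\in S$.
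>
> 1. If $q=1$, return $0$.
> 2. If $S\ne\varnothing$, reorder the modes so that $q\in S$, and put $S'=S\setminus\{q\}$.
>    - Compute $U$ by Lemma 3.9. Put $u=\Pi_Ug_q$ and $g'=g_q-u$.
>    - Estimate $X(g_{S'},\cdot,u)$ by Lemma 3.6.
>    - Return this estimate plus $\mathrm{Learn}(X(\cdot,g'),g_{S'})$.
> 3. If $S=\varnothing$, draw a Gaussian frame with $m=r+1$. Estimate every frame slice by step 2, and return the reconstruction of Lemma 3.8.

**Proposition 3.10.** With probability $1-\delta$ over $g_S$ and the run, Algorithm 1 estimates $X(g_S,\cdot)$ within $K\varepsilon$ in injective norm. It uses $K(d^{q-1}+\sigma^2d^q/\varepsilon^2)$ queries.

*Proof.* We use induction on $q$. For $q=1$ we have $|X|\le\varepsilon$ and $|X(g)|\le K\varepsilon$, so zero is a valid answer.

Let $q\ge2$ and $S\neq\varnothing$. The subspace $U$ is computed from fresh samples, so it is independent of $g_S$, and $|u|\le K$. The tensor $X(g_{S'},\cdot,u)$ has order $q-|S|$ and an oracle with noise level $K\sigma d^{(|S|-1)/2}$. By Lemma 3.6 it costs
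$$K\big(d^{q-|S|}+\sigma^2d^{|S|-1}d^{q-|S|+1}/\varepsilon^2\big)\le K\big(d^{q-1}+\sigma^2d^q/\varepsilon^2\big).$$
The tensor $X(\cdot,g')$ has order $q-1$, is independent of $g_{S'}$, and is $((2r)^C,K\varepsilon)$-structured. Its oracle has noise level $K\sigma\sqrt d$. By induction, the recursive call has error $K\varepsilon$ and costs $K(d^{q-2}+\sigma^2d\cdot d^{q-1}/\varepsilon^2)$. The two estimated tensors add up to $X(g_S,\cdot)$.

Now let $S=\varnothing$. Apply the previous case to each frame slice with failure probability $\delta/(2^{q+2}N^2)$. All slices are then estimated within some $K_1\varepsilon$. Write $X=X_0+E$, where $X_0$ has partition rank at most $r$ and $\|E\|_F\le\varepsilon$. By (1),
$$s_N(X[G])\le\|E[G]\|_F\le K_2\varepsilon.$$
Lemma 3.8(i) with $\lambda=\max\{2K_2,2^qN^2K_1\}\,\varepsilon$ gives the claim.

Each recursive call raises $r$ and $1/\delta$ polynomially, and multiplies $B/\varepsilon$ by at most $K\sqrt d$. The depth is at most $2q$, so the convention on $K$ is preserved. ∎

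*Proof of Theorem 3.1.* Write $f=\sum_{k\le p}f_k$, where $f_k(a)=X_k(a,\dots,a)$ and $X_k$ is a symmetric tensor of order $k$. By interpolation, $f_k(a)$ is a fixed linear combination of the values $f(ja/p)$ for $0\le j\le p$. For $k\ge1$, polarization gives
$$X_k(x_1,\dots,x_k)=\frac{k^k}{2^kk!}\sum_{\zeta\in\{\pm1\}^k}\zeta_1\cdots\zeta_k\,f_k\Big(\frac1k\sum_s\zeta_sx_s\Big).$$
So $\|X_k\|=O(\|f\|_\infty)$, and $O(1)$ plays simulate one query to an $O(\sigma)$-oracle for $X_k$. The polarization of a product of two forms has partition rank at most $2^p$. Thus $X_p$ has partition rank at most $2^pr$.

Estimate $X_0,\dots,X_{p-1}$ by Lemma 3.6, and $X_p$ by Algorithm 1 with $S=\varnothing$. Use failure probability $0.1/(p+1)$ and accuracy parameter $\varepsilon'=\varepsilon/(2r\log(3+dr/\varepsilon))^{C'}$. For a large enough $C'(p)$, the total error is at most $\varepsilon$. This gives the sample bound in (a).

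For fixed $p$ and $r$, each step is linear algebra, the evaluation of formula (5) below on basis vectors, or a search over the net in Lemma B.2. That net lies in a space whose dimension depends only on $p$ and $r$. The running time is therefore polynomial.

For (b), the only costs above $K(d+\sigma^2d^p/\varepsilon^2)$ come from Lemma 3.6. Each call to that lemma concerns a slice of some $X_k$ along known vectors of length at most $K\sqrt d$. Cover the class at scale $\varepsilon'/(Kd)^p$, and take the same slice of every member of the cover. This gives a valid list of size at most $e^{KD}$, so the second bound of Lemma 3.6 applies. ∎

### 3.4 Lower Bounds

**Theorem 3.11.** Let $d\ge d_0(p)$, and let $f_\theta(a)=\alpha\langle\theta,a\rangle^p$, where $\alpha\in(0,1]$ is known and $\theta$ is an unknown unit vector.

(a) Finding an $\alpha/2$-optimal action for $f_\theta$ needs $\Omega(\sigma^2d^p/\alpha^2)$ samples. If $T\le c(p)\sigma^2d^p/\alpha^2$, the worst-case expected regret is $\Omega(\alpha T)$.

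(b) A non-adaptive algorithm needs $\Omega(\sigma^2d^{p+1}/\alpha^2)$ samples to find such an action.

(c) For $1\le r\le d/p$, uniform estimation of forms with strength at most $r$ and $\|f\|_\infty\le C(p)\varepsilon$ needs $\Omega(r\sigma^2d^p/\varepsilon^2)$ samples.

These follow from standard arguments, given in Appendix E. Part (a) is the argument of [HHK+21] with a rotation-invariant prior.

## 4 Conclusion

The rate $d^p$, known for orthogonal low-rank tensors, holds for every proper coordinate-free class. One equation is enough to make a polynomial recoverable from its slices, and this recovery is stable under noise.

Three questions are not settled here. We prove $\sqrt{d^pT}$ regret only under quadratic growth; without it our bound is $d^{p/3}T^{2/3}$. The exponent of $r$ in Theorem 3.1 grows quickly with $p$, while the lower bound is linear in $r$. Finally, Theorem 3.4(b) concerns estimation only.

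## A Omitted Proof for Direct Estimation

*Proof of Lemma 3.6.* The case $k=0$ is averaging. For $k\ge1$, let $\mathcal V$ be the product of $k$ copies of a $1/(2k)$-net of the sphere. Then $\log|\mathcal V|=O(d)$, and $\|Y\|\le2\max_{v\in\mathcal V}|Y(v)|$ for every tensor $Y$.

For the first bound, average $n_0$ queries of each of the $d^k$ entries. At each $v\in\mathcal V$ the error is $\sigma/\sqrt{n_0}$-sub-Gaussian. By a union bound, $n_0=O(1+\sigma^2(d+\log(1/\delta))/\varepsilon^2)$ suffices. This method is non-adaptive.

For the second bound, query $x=(x_1,\dots,x_k)$ with independent uniform $x_s\in\{\pm1\}^d$. The answer is $y=X(x)+\eta$, with noise level $\sigma d^{k/2}$. Put $\rho=\sigma d^{k/2}+\varepsilon$.

Every tensor $Y$ satisfies $\mathbb E\,Y(x)^2=\|Y\|_F^2$ and, by hypercontractivity, $\mathbb E\,Y(x)^4\le9^k\|Y\|_F^4$. By the Paley–Zygmund inequality, $|Y(x)|\ge\|Y\|_F/2$ with probability at least $\beta=9^{-k}/2$.

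Say that a candidate $X'$ *errs* if $|y-X'(x)|>C_0\rho$, where $C_0=\sqrt{8/\beta}$. By Chebyshev's inequality, a candidate within Frobenius distance $\varepsilon$ of $X$ errs with probability at most $\beta/8$. A candidate at distance more than $4C_0\rho$ errs with probability at least $7\beta/8$. After $O(D+\log(1/\delta))$ queries, the candidate $\tilde X$ with the fewest errors therefore satisfies $\|\tilde X-X\|_F\le4C_0\rho$, with probability $1-\delta/2$.

On fresh queries, the variable $(y-\tilde X(x))\prod_s\langle x_s,v_s\rangle$ has mean $(X-\tilde X)(v)$. By Cauchy–Schwarz and the fourth-moment bound, its second moment is $O(\rho^2)$. As in [LM19], take the median of $O(d+\log(1/\delta))$ means, each over $O(\rho^2/\varepsilon^2)$ queries. With probability $1-\delta/2$, this estimates $X(v)$ within $\varepsilon$ for all $v\in\mathcal V$. Return any tensor that agrees with all these estimates within $\varepsilon$. Its error is at most $4\varepsilon$. ∎

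## B Technical Details for Matrices

In this appendix $k\ge1$, and the parameter $r$ in the convention on $K$ stands for $k$ or $kN$.

**Lemma B.1 (Power method with deflation).** Let $M$ be a $d\times d$ matrix with a $\sigma$-oracle and $s_{k+1}(M)\le\varepsilon$. With $K(d+\sigma^2d^2/\varepsilon^2)$ queries, one can find a subspace $U$ of dimension at most $K$ such that $\|M\Pi_{U^\perp}\|\le32\varepsilon$ with probability $1-\delta$.

*Proof.* Start with $U=0$ and run $R=O(k\log(2+kB/\varepsilon))$ rounds. Put $\alpha=\delta/(2R\sqrt d)$ and $t_0=\lceil\log_2(2/\alpha)\rceil$.

In each round, let $M'=M\Pi_{U^\perp}$ and draw a uniform unit vector $v_0$. For $t=0,\dots,t_0$, estimate $M'v_t$ if $t$ is even and $M'^\top v_t$ if $t$ is odd. Normalize the estimate to obtain $v_{t+1}$. At the end of the round, add all the even iterates to $U$.

Each product is estimated with $K(1+\sigma^2d/\varepsilon^2)$ queries per coordinate. Fix a top singular pair of $M'$. Let $\alpha_t$ be the absolute inner product of $v_t$ with the right singular vector for even $t$, and with the left one for odd $t$. With probability $1-\delta$, the following hold in all rounds:

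- $\alpha_0\ge\alpha$;
- every estimation error has length at most $\varepsilon$;
- every estimation error has a component of size at most $\alpha\varepsilon$ along the relevant top singular vector.

Suppose $\gamma:=\|M'\|>32\varepsilon$. As long as the exact products have length at most $\gamma/4$,
$$\alpha_{t+1}\ge\frac{\gamma\alpha_t-\alpha\varepsilon}{\gamma/4+\varepsilon}\ge2\alpha_t.$$
So the exact product is longer than $\gamma/4$ at some $t\le t_0$. If this $t$ is odd, then
$$|M'v_{t+1}|\ge\langle M'^\top v_t,v_{t+1}\rangle\ge\gamma/4-2\varepsilon\ge\gamma/8.$$
In either case some even iterate $v$ has $|M'v|\ge\gamma/8$. Projecting $v$ onto $U^\perp$ and normalizing gives a unit vector $y\perp U$ in the enlarged subspace with $|My|\ge\gamma/8$.

Let $M_0$ be the best rank-$k$ approximation of $M$. Then $|M_0y|\ge3\gamma/32$ and $\|M_0\Pi_{U^\perp}\|\le33\gamma/32$. So the round multiplies the potential $\|M_0\Pi_{U^\perp}\|_F^2$ by at most $1-1/(121k)$. The potential starts at $kB^2$ or less, and it exceeds $\varepsilon^2$ while $\gamma>32\varepsilon$. Since $\gamma$ never increases, $R$ rounds suffice. ∎

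**Lemma B.2 (All low-rank combinations).** Let $M_1,\dots,M_N$ be $d\times d$ matrices with $\sigma$-oracles, and put $M_c=\sum_ic_iM_i$. With $K(d+\sigma^2d^2/\varepsilon^2)$ queries, one can find $U$ of dimension at most $K$ such that, with probability $1-\delta$,
$$\|M_c\Pi_{U^\perp}\|\le K\varepsilon\quad\text{for every $|c|\le1$ for which $M_c$ is $(k,\varepsilon)$-structured.}$$

*Proof.* Let $\mathcal N$ be a net of the unit ball of $\mathbb R^N$ with mesh $\varepsilon/(B\sqrt{Nd})$ and $\log|\mathcal N|\le K$. Rounding $c$ to the net changes $M_c$ by at most $\varepsilon$ in Frobenius norm.

Let $Z,Z'$ be independent $d\times(k+1)$ standard Gaussian matrices, and put $\chi(M)=s_{k+1}(Z^\top MZ')$. For a fixed $M$, each of the following holds with probability at least $0.9$:

- $\chi(M)\le8(k+1)\varepsilon$, provided that $M$ is $(k,2\varepsilon)$-structured;
- $\chi(M)\ge s_{k+1}(M)/(400(k+1)^3)$.

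The first is Markov's inequality applied to the sketch of the error matrix. For the second, assume $s_{k+1}(M)>0$. Let $V$ contain the top $k+1$ right singular vectors of $M$, and let $V'$ be an orthonormal basis of the range of $MZ'$. Then
$$\chi(M)\ge s_{\min}(Z^\top V')\,s_{k+1}(M)\,s_{\min}(V^\top Z').$$
Both outer factors are least singular values of $n\times n$ Gaussian matrices, with $n=k+1$. Such a value is at least $n^{-1/2}$ times the least distance from a row to the span of the others. Each of these distances is distributed as $|N(0,1)|$. So the value is below $n^{-3/2}/20$ with probability at most $1/20$.

Draw $O(\log(|\mathcal N|/\delta))$ independent pairs $(Z,Z')$. With probability $1-\delta/4$, the median of $\chi(M_c)$ obeys both bounds for every $c\in\mathcal N$. Estimate all entries of the matrices $Z^\top M_iZ'$ within $\varepsilon/((k+1)\sqrt N)$. The noise level is $K\sigma d$, so this costs $K(1+\sigma^2d^2/\varepsilon^2)$ queries. It determines every median within $\varepsilon$.

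*Accept* $c\in\mathcal N$ if its estimated median is at most $9(k+1)\varepsilon$. Every net point with a $(k,2\varepsilon)$-structured matrix is accepted, and every accepted point has $s_{k+1}(M_c)\le K\varepsilon$.

Among the accepted points, choose a basis of their span with maximal volume, that is, a barycentric spanner [AK08]. By Cramer's rule, every accepted point is a combination of these at most $N$ points with coefficients in $[-1,1]$. Apply Lemma B.1 with tolerance $K\varepsilon$ to the matrix of each basis point, simulating one query by $N$ queries. Let $U$ be the sum of the resulting subspaces. Linearity and rounding give the claim. ∎

## C Omitted Proof for Stable Reconstruction

We use the following result.

**Lemma C.1 ([KM22], Lemma 1.6 of the arXiv version).** Let $h$ be a real polynomial of degree at most $k$ in any number of variables, and let $G$ be a standard Gaussian vector. There is an absolute constant $C$ such that, with probability at least $1-\delta$,
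$$\|\nabla^jh(G)\|_F\le(Ck^3/\delta)\,\|\nabla^{j-1}h(G)\|_F\qquad\text{for all }1\le j\le k.$$

*Proof of Lemma 3.8.*

**A regularized determinant.** For an $N\times N$ matrix $F$, define
$$P(F)=\det(I+FF^\top/\lambda^2)=\sum_{|I|=|J|}\lambda^{-2|I|}\det(F_{IJ})^2,$$
$$\Psi_{ij}(F)=\frac{\lambda^2}{2}\frac{\partial P}{\partial F_{ij}}=P(F)\,\big[(I+FF^\top/\lambda^2)^{-1}F\big]_{ij}.$$
The sum runs over all square submatrices, including the empty one. Let $P_{ij}(F)\ge1$ be the value of $P$ on $F$ with row $i$ and column $j$ deleted. Differentiating the sum of squared minors twice gives $\partial\Psi_{ij}/\partial F_{ij}=P_{ij}$.

Since $s/(1+s^2/\lambda^2)\le\lambda/2$ for $s\ge0$,
$$|\Psi_{ij}(F)|\le\frac\lambda2P(F),\qquad\text{and hence}\qquad\Big|\log\frac{P(F)}{P(F')}\Big|\le\frac1\lambda\sum_{i,j}|F_{ij}-F'_{ij}|.\tag{2}$$

Let $b_k$ be the $k$-th elementary symmetric polynomial in the numbers $s_\ell(F)^2/\lambda^2$. Then $P=\sum_kb_k$ and $\sum_{i,j}P_{ij}=\sum_k(N-k)^2b_k$. If $s_N(F)\le\lambda$, then $b_N\le b_{N-1}$. Therefore
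$$s_N(F)\le\lambda\quad\Longrightarrow\quad P(F)\le2N^2\max_{i,j}P_{ij}(F).\tag{3}$$

**The formula.** Let $\hat F_\varnothing$ be the estimate of $X[G]$, and choose $(i,j)$ to maximize $P_{ij}(\hat F_\varnothing)$. Entry $(i,j)$ of $X[G]$ uses one frame vector from each mode. Given $x=(x_1,\dots,x_q)$ and $t\in\mathbb R^q$, let $G(t)$ be the frame obtained by adding $t_sx_s$ to that vector in each mode $s$. With $t^S=\prod_{s\in S}t_s$, multilinearity gives
$$X[G(t)]=\sum_{S\subsetneq[q]}t^SF_S+t^{[q]}X(x)\,e_ie_j^\top.$$
An entry of $F_S$ is zero unless it uses the perturbed vector in every mode of $S$. In that case it is the value of a frame slice at $(x_s)_{s\in S}$. Define $\hat F_S$ in the same way from the estimated slices, and put $H(t)=\sum_{S\subsetneq[q]}t^S\hat F_S$.

Write $\operatorname{coef}$ for the coefficient of $t_1\cdots t_q$. Taylor expansion at $\hat F_\varnothing$ shows that, for every scalar $y$,
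$$\operatorname{coef}\Psi_{ij}\big(H(t)+t^{[q]}y\,e_ie_j^\top\big)=\operatorname{coef}\Psi_{ij}(H(t))+y\,P_{ij}(\hat F_\varnothing).\tag{4}$$
We define
$$\hat X(x)=-\frac{\operatorname{coef}\Psi_{ij}(H(t))}{P_{ij}(\hat F_\varnothing)}.\tag{5}$$
The numerator is a linear combination of products of estimated slices. In each product, the free modes of the factors partition $[q]$ into at least two blocks. So $\hat X$ is multilinear. Grouping the products by the factor that contains mode $1$ shows that its partition rank is at most $2^qN^2$.

Put $\tilde F(t)=H(t)+t^{[q]}X(x)e_ie_j^\top$. By (4) and (5),
$$X(x)-\hat X(x)=\frac{\operatorname{coef}\Psi_{ij}(\tilde F(t))}{P_{ij}(\hat F_\varnothing)}.\tag{6}$$

**The good event.** Apply Lemma C.1 to $G\mapsto P(X[G])$ and to all $N^2$ polynomials $G\mapsto\Psi_{i'j'}(X[G])$. Their degrees are at most $2qN$. With probability $1-\delta$, each of them satisfies
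$$\|\nabla^kh(G)\|_F\le K_0^k\,|h(G)|\quad\text{for all }k,\qquad K_0=(N/\delta)^{C(q)}.\tag{7}$$
Assume this, and assume $s_N(X[G])\le\lambda/2$. In both (i) and (ii) we then have $s_N(\hat F_\varnothing)\le\lambda$, so (3) applies to $\hat F_\varnothing$.

**Part (i).** Let the $x_s$ be unit vectors, and let $|t_s|\le\tau:=1/(qK_0)$ for all $s$. Taylor's formula and (7) give $P(X[G(t)])\le e\,P(X[G])$. The entries of $\tilde F(t)-X[G(t)]$ have absolute sum at most $\lambda$. Using (2) at $t$ and at $0$, we obtain $P(\tilde F(t))\le e^3P(\hat F_\varnothing)$. By (2) and (3),
$$|\Psi_{ij}(\tilde F(t))|\le e^3N^2\lambda\,P_{ij}(\hat F_\varnothing)\qquad\text{on }[-\tau,\tau]^q.$$
This polynomial has degree at most $2N$ in each $t_s$. Apply Bernstein's inequality $|h'(0)|\le(\deg h/\tau)\max_{[-\tau,\tau]}|h|$ in each variable. With (6), this gives
$$|X(x)-\hat X(x)|\le(2N/\tau)^qe^3N^2\lambda.$$

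**Part (ii).** With exact slices, $\tilde F(t)=X[G(t)]$. As a tensor in $x$, the numerator of (6) is then a block of the $q$-th derivative of $G\mapsto\Psi_{ij}(X[G])$. By (7), (2) and (3),
$$\|X-\hat X\|_F\le K_0^q\,\frac{|\Psi_{ij}(X[G])|}{P_{ij}(X[G])}\le K_0^qN^2\lambda.\qquad∎$$

**Corollary C.2.** If a Gaussian frame satisfies $s_N(X[G])\le\varepsilon$ with probability at least $1/4$, then $X$ is $(2^qN^2,(2N)^{C(q)}\varepsilon)$-structured.

*Proof.* Take $\lambda=2\varepsilon$ and $\delta=1/8$ in Lemma 3.8. Some frame lies in both events, and part (ii) applies to it. ∎

## D Omitted Proof for Removing Linear Factors

*Proof of Lemma 3.9.* Write $X=X_0+E$, where $\|E\|_F\le\varepsilon$ and $X_0=\sum_{\ell\le r}A_\ell\otimes A'_\ell$.

For $q=2$, Lemma B.1 gives $\|X\Pi_{U^\perp}\|\le32\varepsilon$. Since $X_0$ has rank at most $r$, it follows that $\|X\Pi_{U^\perp}\|_F\le34\sqrt r\,\varepsilon$. Hence $|X\Pi_{U^\perp}g|\le K\varepsilon$, as required.

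Now let $q\ge3$, $m=r+1$ and $N=m^{q-2}$.

**The procedure.** Let $L$ consist of $m$ independent standard Gaussian vectors in each of the modes $1,\dots,q-2$. For $i\in[m]^{q-2}$, let $L_i$ be the corresponding tuple of vectors. For $c\in\mathbb R^N$ and a tensor $Y$, write $Y(L_c,\cdot)=\sum_ic_iY(L_i,\cdot)$.

Draw $n=\lceil16r/\delta\rceil$ independent copies $L^1,\dots,L^n$. For each copy, apply Lemma B.2 to the $N$ matrices $X(L^j_i,\cdot,\cdot)$, with $k=N$, tolerance $K\varepsilon$ and failure probability $\delta/(4n)$. Let $U$ be the sum of the resulting subspaces. These matrices have oracles with noise level $K\sigma d^{(q-2)/2}$, so the cost is as claimed.

The rest of the proof is analysis only. The learner does not know the decomposition of $X_0$.

**Step 1: many combinations have low rank.** Label the factors so that $A'_\ell$ contains mode $q$, and let $S_\ell\subseteq[q-1]$ be the nonempty set of modes of $A_\ell$. There are three types of term.

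1. $S_\ell\subseteq[q-2]$. The term contributes nothing to $X_0(L_c,\cdot,\cdot)$ if the contraction of $c$ with the array of values of $A_\ell$ on $L$ vanishes. This imposes $m^{q-2-|S_\ell|}\le m^{q-3}$ linear conditions on $c$.
2. $q-1\in S_\ell$ and $S_\ell\ne[q-1]$. The term contributes a matrix whose columns lie in the span of at most $m^{q-3}$ vectors. These vectors are obtained by fixing the other modes of $A_\ell$ at vectors of $L$.
3. $S_\ell=[q-1]$. Then $A'_\ell$ is a vector $w_\ell$.

Let $\mathcal C_L\subseteq\mathbb R^N$ be the subspace defined by all conditions of type 1. Let $V_L\subseteq\mathbb R^d$ be the span of all vectors of type 2. Because $m>r$,
$$\dim\mathcal C_L>\dim V_L.\tag{8}$$
Let $W$ be the span of the $w_\ell$, and define the order-$(q-1)$ tensor
$$Y_z=\sum_{\ell\text{ of type 3}}\langle w_\ell,z\rangle A_\ell.$$
For $c\in\mathcal C_L$, the matrix $X_0(L_c,\cdot,\cdot)$ has rank at most $rm^{q-3}<N$, and
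$$\Pi_{V_L^\perp}X_0(L_c,\cdot,z)=\Pi_{V_L^\perp}Y_z(L_c,\cdot).\tag{9}$$

Define
$$Q_L(z)=\sum_c|\Pi_{V_L^\perp}Y_z(L_c,\cdot)|^2,$$
where $c$ runs over an orthonormal basis of $\mathcal C_L$. This is a positive semidefinite quadratic form that depends only on $\Pi_Wz$.

For every sampled copy, $\sum_i\|E(L^j_i,\cdot,\cdot)\|_F^2\le K\varepsilon^2$. So $X(L^j_c,\cdot,\cdot)$ is $(N,K\varepsilon)$-structured for every unit $c\in\mathcal C_{L^j}$. Lemma B.2 and (9) now give
$$\sum_{j\le n}Q_{L^j}(z)\le K\varepsilon^2|z|^2\qquad\text{for all }z\in U^\perp.\tag{10}$$

**Step 2: the bound extends to a fresh copy.** Let $L^0$ be another independent copy. Regard each $Q_{L^j}$ as a matrix, and put $\Sigma=\sum_{j=0}^nQ_{L^j}$. With $\Sigma^+$ the pseudoinverse,
$$\sum_{j=0}^n\operatorname{tr}(\Sigma^+Q_{L^j})=\operatorname{rank}\Sigma\le\dim W\le r.$$
So all but $2r$ of the indices satisfy $Q_{L^j}\preceq\Sigma/2$. By exchangeability, the inequality
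$$Q_{L^0}\preceq\sum_{j=1}^nQ_{L^j}\tag{11}$$
fails with probability at most $2r/(n+1)\le\delta/8$. By Markov's inequality, with probability $1-\delta/4$ the sampled copies are such that (11) has conditional probability at least $1/2$. Fix a run for which this and (10) hold.

**Step 3: $Y_z$ is structured.** Fix a unit vector $z\in U^\perp$. By (8), there is a unit $c\in\mathcal C_{L^0}$ with $\Pi_{V_{L^0}}Y_z(L^0_c,\cdot)=0$. On the event (11), the bound (10) gives
$$|Y_z(L^0_c,\cdot)|^2\le Q_{L^0}(z)\le K\varepsilon^2.$$
Complete $L^0$ to a Gaussian frame $G$ for order $q-1$ by drawing $N$ vectors in mode $q-1$. Given $L^0$, the mean of $|c^\top Y_z[G]|^2$ is $N|Y_z(L^0_c,\cdot)|^2$. Hence $s_N(Y_z[G])\le K\varepsilon$ with probability at least $1/4$. By Corollary C.2, $Y_z$ is $(2^qN^2,K\varepsilon)$-structured. This holds for every unit $z\in U^\perp$.

**Step 4: the Gaussian slice.** Put $g'=\Pi_{U^\perp}g$, and let $z$ be the projection of $g$ onto the subspace $\Pi_{U^\perp}W$. Then $z\in U^\perp$, $\mathbb E|z|^2\le r$, and $\langle w_\ell,g'\rangle=\langle w_\ell,z\rangle$ for all $\ell$ of type 3. Therefore
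$$X(\cdot,g')=Y_z+\sum_{\ell\text{ of type 1 or 2}}A_\ell\otimes A'_\ell(\cdot,g')+E(\cdot,g').$$
The first term is $(2^qN^2,K\varepsilon)$-structured. The sum has partition rank at most $r$, because each of its sets $S_\ell$ is a proper subset of $[q-1]$. The last term has Frobenius norm at most $K\varepsilon$. So the slice is $(r+2^qN^2,K\varepsilon)$-structured. ∎

## E Omitted Proofs for Lower Bounds and the Zero–One Law

*Proof of Theorem 3.11.* We use Fano's inequality in the following form. If every fixed output succeeds with prior probability at most $\pi$, then
$$\Pr(\text{success})\log(1/\pi)\le I+\log2,$$
where $I$ is the mutual information between the parameter and the data. For $\theta$ uniform on the sphere and $|a|\le1$,
$$\mathbb E\langle\theta,a\rangle^{2p}\le(2p-1)!!\,d^{-p},\qquad\Pr(|\langle\theta,a\rangle|\ge1/2)\le2e^{-d/8}.$$
An action with $|\langle\theta,a\rangle|<1/2$ is suboptimal by at least $3\alpha/4$.

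(a) Let $\mathbb P_0$ be the law of an $n$-step run with zero mean reward. Then
$$\mathbb E_\theta\,\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)=O\big(n\alpha^2/(\sigma^2d^p)\big).$$
For $n\le c\sigma^2d^p/\alpha^2$, Pinsker's inequality bounds the average total variation distance by $0.1$. Under $\mathbb P_0$, all actions are independent of $\theta$. So each action played or output has $|\langle\theta,a\rangle|<1/2$ with probability at least $0.9-2e^{-d/8}$ under the true model. Both claims follow.

(b) For a non-adaptive design, $I=O(n\alpha^2/(\sigma^2d^p))$. Apply Fano's inequality with $\pi=2e^{-d/8}$.

(c) Let $d'=\lfloor d/p\rfloor$, $\varepsilon'=2p^{p/2}\varepsilon$ and $\tau=5\varepsilon'/\sqrt{d'}$. Let $\Gamma$ be an $r\times d'\times\dots\times d'$ tensor of order $p$ with independent $N(0,\tau^2)$ entries. Let $f_\Gamma$ apply $\Gamma$ to $p$ disjoint blocks of coordinates. Then $f_\Gamma$ has strength at most $r$, and $\|f_\Gamma\|_\infty=p^{-p/2}\|\Gamma\|$. By a net argument, this norm is $O(\varepsilon)$ with probability $0.9$.

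A valid estimator therefore yields $\hat\Gamma$ with $\|\hat\Gamma-\Gamma\|\le\varepsilon'$, with probability at least $0.8$. For a fixed $\hat\Gamma$, this event confines each of the $r\,d'^{\,p-2}$ fibers along the last mode to a ball of radius $\varepsilon'$. Bounding the Gaussian density by its maximum, each such ball has probability at most $(\sqrt e/5)^{d'}\le e^{-d'}$. So $\log(1/\pi)\ge r\,d'^{\,p-1}$.

The posterior of $\Gamma$ is always Gaussian with covariance at most $\tau^2I$. Each adaptive query therefore gives at most $\tau^2/(2\sigma^2)$ nats. Fano's inequality yields $n=\Omega(r\sigma^2d^p/\varepsilon^2)$. ∎

*Proof of Theorem 3.4.* (a) A proper class has strength bounded independently of $d$ [BDE19, Theorem 4]. We include their argument for completeness.

Choose $m$ such that $\mathcal F_m$ satisfies an equation, and fix $f\in\mathcal F_d$. Let $\Phi$ be a nonzero polynomial of least degree with $\Phi(f\circ L)=0$ for all linear $L:\mathbb R^m\to\mathbb R^d$. By minimality, $\nabla\Phi(f\circ L_0)\ne0$ for some $L_0$. The $p$-th powers of linear forms span all forms of degree $p$, so $\langle\nabla\Phi(f\circ L_0),\xi^p\rangle\ne0$ for some linear form $\xi$. Expand
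$$f\big(L_0y+t\,\xi(y)a\big)=f(L_0y)+\sum_{j=1}^{p-1}t^jh_j(a;y)+t^pf(a)\,\xi(y)^p.$$
The coefficients of $h_j$ in $y$ are forms of degree $j$ in $a$, and there are at most $pm^p$ of them in total. Apply $\Phi$ and take the coefficient of $t^p$. This expresses $f$ as a linear combination of products of two or more of these forms. So $f$ has strength at most $pm^p$, and Theorem 3.1 gives the adaptive upper bound.

If some member $f$ has $f(x_0)>0$, the substitution $a\mapsto t\langle\theta,a\rangle x_0$ shows that the class contains $\alpha\langle\theta,a\rangle^p$ for all $\alpha>0$ and all $\theta$. Theorem 3.11(a) and (b) give the lower bounds. Linearization gives the non-adaptive upper bound.

(b) Each $\mathcal F_d$ is semialgebraic of full dimension, so it has an interior point. After rescaling, it contains a ball around some $f_0$ on which $\|f\|_\infty\le1$. For small $\varepsilon$, this ball contains the translate by $f_0$ of the family in Theorem 3.11(c) with $r=\lfloor d/p\rfloor$. This gives the lower bound, and linearization matches it. ∎

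*Proof of Corollary 3.5.* Run the estimator of Theorem 3.1 $O(\log T)$ times and take the pointwise median. With probability $1-1/T$, the median is uniformly within $\varepsilon$ of $f$. Choose any polynomial $\hat f$ of degree at most $p$ that is uniformly within $\varepsilon$ of the median, and play a maximizer $\hat a$ of $\hat f$ from then on.

Exploration lasts $\tilde O(d^p/\varepsilon^2)$ rounds, and $\Delta:=f^*-f(\hat a)\le4\varepsilon$. The choice $\varepsilon=(d^p/T)^{1/3}$ gives the first bound.

By polarization, $h=\hat f-f$ is $O(\varepsilon)$-Lipschitz on $\mathcal A$. Let $a^*$ be the maximizer of $f$ nearest to $\hat a$. Under quadratic growth,
$$\Delta\le h(\hat a)-h(a^*)\le O(\varepsilon)\sqrt{\Delta/\mu},$$
so $\Delta=O(\varepsilon^2/\mu)$. The regret is $\tilde O(Bd^p/\varepsilon^2+T\varepsilon^2/\mu)$, and the choice $\varepsilon^4=B\mu d^p/T$ gives the second bound. If either choice of $\varepsilon$ is at least $1/2$, the trivial bound $2\|f\|_\infty T$ already suffices.

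For the lower bound, let $x=\langle\theta,a\rangle$. If $x\ge0$, then $1-x^p\ge1-x\ge|a-\theta|^2/2$. If $x<0$ and $p$ is even, the same holds with $-\theta$. If $x<0$ and $p$ is odd, then $1-x^p\ge1\ge|a-\theta|^2/4$. So $\alpha\langle\theta,a\rangle^p$ satisfies the assumptions with $B=\alpha$ and $\mu=\alpha/4$. Apply Theorem 3.11(a) with $\alpha=\min\{1,\sqrt{c\,d^p/T}\}$. ∎
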